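\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ts}{\mathsf{t}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}

\begin{document}
\title[Efficient estimation in adaptive experiments]{A characterization of efficient estimation in staged trees and adaptive experiments}
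\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a decomposable graphical model, the observed clique tables attain the Cram\'er--Rao bound at every sample size. Balanced staged trees are the context-specific counterpart of these models, and a staged tree is a special kind of adaptive experiment. We determine all estimators that attain the bound in any experiment that samples finitely many exponential families, in discrete or continuous time, under arbitrary allocation and stopping rules with finite expected sample sizes. They are exactly the affine functions of the data from those arms whose sample sizes are generated by a multitype branching process. This extends the classical description of efficient sequential plans from one process to arbitrary adaptive designs. As consequences, we find the efficient statistics of every discrete DAG model and prove the conjecture of G\"orgen, Leonelli and Marigliano that regular staged trees are balanced.
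\end{abstract}

\maketitle

\section{Introduction}

The discrete model of a directed acyclic graph (DAG) is \emph{decomposable} when the DAG is perfect, and these are the DAG models that form linear exponential families \cite{L96,GHKM01}. Staged trees \cite{SA08} extend DAG models by letting arbitrary histories share a conditional distribution. Duarte and Solus \cite{DS23} proved that a DAG is perfect exactly when its staged tree is \emph{balanced}, a polynomial condition from \cite{DG20}. They asked whether balanced trees inherit the good behaviour of decomposable models in inference.

A staged tree can also be read as an adaptive experiment. Its stages are the arms, and the tree says which arm to sample next and when to stop. In this reading, the search for decomposable models becomes an old problem of sequential analysis: which sampling plans admit an estimator that attains the Cram\'er--Rao--Wolfowitz bound \cite{W47} at all parameter values? For one Bernoulli arm, DeGroot \cite{D59} showed that only fixed-size and inverse binomial sampling do. The problem was then studied for one multinomial arm \cite{BK66} and for one process of exponential type \cite{LR72,WF79,S86}. Efficient plans and noncurved stopping rules for finite Markov chains were studied in \cite{B75,S91}; see \cite{KS97} for an overview. We know of no classification that allows an arbitrary allocation among several arms.

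Theorem~\ref{thm: main} gives this classification for finitely many arms from arbitrary natural exponential families, in discrete and in continuous time. Every experiment has a largest set of arms whose sample sizes are generated by a multitype branching process, and a statistic is efficient if and only if it is an affine function of the data from these arms. Thus a single nonconstant efficient statistic forces a branching structure on the design. The setting includes staged trees, bandit algorithms, controlled Markov chains, reaction networks with unknown rate constants, and L\'evy processes observed at adaptively chosen speeds.

That branching and first-passage schemes produce exponential families is known in several forms \cite{LM90,S91,C99}, and the relevant codings and Laplace transforms are developed in \cite{CL16,CM20}. Our contribution is the converse. We show that efficiency implies an analytic form of the balanced condition, and then recover the branching process by making one arm infinitely expensive. Section~\ref{sec: consequences} returns to staged trees, where the theorem of Duarte and Solus appears as a special case.

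\section{Staged trees and adaptive experiments}
\label{sec: experiments}

Time runs through $\N=\{0,1,\ldots\}$ (\emph{discrete time}) or $[0,\infty)$ (\emph{continuous time}). For $s\in[m]:=\{1,\ldots,m\}$, the \emph{arm} $s$ is a random walk, respectively a L\'evy process, $X_s$ in $\R^{d_s}$. Its law ranges over a natural exponential family: under the parameter $\eta_s$,
\[
\log\E\, e^{a\cdot X_s(1)}=\psi_s(\eta_s+a)-\psi_s(\eta_s).
\]
The vector $\eta=(\eta_1,\ldots,\eta_m)$ ranges over a nonempty connected open set $H\subset\R^d$, where $d=\sum_s d_s$. On $H$, each $\psi_s$ is finite and has a positive definite Hessian. We write $e_s$ for the standard basis vectors of $\R^m$.

\begin{definition}
\label{def: experiment}
An \emph{adaptive experiment} consists of a right-continuous filtration $(\FF_t)$, equivalent probability measures $(\PP_\eta)_{\eta\in H}$, a finite stopping time $\tau$, and adapted c\`adl\`ag processes $T_s$ (the \emph{clocks}) and $S_s$ (the \emph{data}). These processes start at $0$, are constant after $\tau$, and satisfy the following.
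\begin{enumerate}
\item In discrete time, an $\FF_{t-1}$-measurable arm $A_t$ is sampled at each step $1\le t\le\tau$. If $A_t=s$, then $T_s$ increases by one, and the increment of $S_s$ has the law of $X_s(1)$ given $\FF_{t-1}$. The other clocks and data do not move.
\item In continuous time, the clocks are continuous and nondecreasing. The process $(S_1,\ldots,S_m)$ is a semimartingale whose characteristics are the sum over $s$ of $T_s$ times the L\'evy triplet of $X_s$, placed in the $s$th block of coordinates.
\item The \emph{sample sizes} $N_s:=T_s(\tau)$ satisfy $0<\E_\eta N_s<\infty$, and the likelihood is proportional to $\exp\sum_s\big(\eta_s\cdot S_s(\tau)-\psi_s(\eta_s)N_s\big)$.
\end{enumerate}
\end{definition}

Informally, $S_s(t)=X_s(T_s(t))$. The form of the likelihood says that the design does not use $\eta$. It may be randomized and may depend on the whole past. In continuous time, two arms with proportional clocks $T_{s'}=cT_s$ form a single arm $(X_s(t),X_{s'}(ct))$. We always pool such arms, so that \emph{no two clocks are proportional}. In discrete time this is automatic.

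A \emph{linear process} is an expression
\[
Y(t)=b+\sum_{s}\big(a_s\cdot S_s(t)+c_sT_s(t)\big),
\]
which we identify with its tuple of constant coefficients. Its \emph{$s$-component} is the random walk or L\'evy process $y_s(t)=a_s\cdot X_s(t)+c_st$. It is \emph{supported on} $J\subset[m]$ if $y_s=0$ for $s\notin J$. Its \emph{rate} $\mu_\eta(Y)\in\R^m$ has coordinates $\E_\eta y_s(1)=a_s\cdot\nabla\psi_s(\eta_s)+c_s$. We use two standard facts of Wald type; see \cite{JS03} for continuous time.
\begin{itemize}
\item[(W1)] The processes $U_s=S_s-T_s\nabla\psi_s(\eta_s)$ are $L^2$-bounded martingales under $\PP_\eta$, and hence so is $Y-\mu_\eta(Y)\cdot T$. The score $U(\tau)$ has a positive definite covariance matrix $I(\eta)$, which is block diagonal with blocks $\E_\eta N_s\,\nabla^2\psi_s(\eta_s)$.
\item[(W2)] If the numbers $k_s=\log\E_\eta e^{y_s(1)}$ are finite, then $\exp(Y-k\cdot T)$ is a local martingale.
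\end{itemize}
In continuous time, the jump measure of $Y$ has compensator $\sum_s\Pi_s(dy)\,dT_s$, where $\Pi_s$ is the L\'evy measure of $y_s$. Fact (W2) also applies to the processes obtained by counting or deleting the jumps that lie in a fixed set bounded away from $0$.

The Cram\'er--Rao--Wolfowitz inequality for a real statistic $f$ reads $\operatorname{Var}_\eta f\ge g^\top I(\eta)^{-1}g$. Here $g=\operatorname{Cov}_\eta(f,U(\tau))$, which equals $\nabla\E_\eta f$ under the usual regularity conditions. Equality holds exactly when $f$ is an affine function of the score.

\begin{definition}
A statistic $f$ is \emph{efficient at $\eta$} if $f=Y(\tau)$ almost surely for a linear process $Y$ with $\mu_\eta(Y)=0$. It is \emph{efficient} if it is efficient at every $\eta\in H$. A \emph{conservation law} is a linear process with $Y(\tau)=0$ almost surely. We write $\CC$ for the vector space of conservation laws, and $\CC_J$ for those supported on $J$.
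\end{definition}

\begin{lemma}
\label{lem: injective}
For every $\eta\in H$, the map $\mu_\eta:\CC\to\R^m$ is injective.
\end{lemma}

\begin{proof}
If $Y\in\CC$ has rate zero, then $0=Y(\tau)=b+\sum_sa_s\cdot U_s(\tau)$. By (W1), $b$ and all $a_s$ vanish. Then $c_s=\mu_\eta(Y)_s=0$.
\end{proof}

The functions $\psi_s(\eta_s)$ are linearly independent modulo affine functions of $\eta$. Hence the order of the exponential family $(\PP_\eta)$ is the dimension of the affine hull of the support of $(S(\tau),N)$, which is $d+m-\dim\CC\ge d$. The experiment is a \emph{linear exponential family} if its order is $d$, that is, if $\dim\CC=m$. Since $I(\eta)$ is invertible, its natural parameters then fill an open set.

\subsection{Staged trees as experiments}
\label{subsec: trees}
A \emph{staged tree} $\TT$ is a rooted tree whose edges carry labels from a finite set $\LL=\LL_1\sqcup\cdots\sqcup\LL_m$, with $|\LL_s|\ge2$. The edges leaving a non-leaf $v$ are labeled bijectively by one of the sets $\LL_s$. We then say that $v$ is in \emph{stage} $s$, and write $v_i$ for the child reached by the label $i\in\LL_s$. Every stage is assumed to occur. A positive probability vector $(\alpha_i)_{i\in\LL_s}$ for each stage defines a random walk away from the root. As in \cite{BCSTN15}, we allow $\TT$ to be infinite. We assume that a leaf is reached in finite expected time for all parameters in a nonempty connected open set.

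This is a discrete-time experiment. The arms are the stages, and $S_s$ counts the uses of all but one of the labels in $\LL_s$. Its linear processes are the functions on the vertices whose increment along an edge depends only on the label.

\begin{example}
\label{ex: dag}
Let $\GG$ be a DAG on $[p]$ with topological ordering $1,\ldots,p$, whose variables have finitely many states and at least two each. Observing $x_1,\ldots,x_p$ in turn gives the staged tree $\TT_\GG$ of \cite{DS23}. It has one stage $(k,y)$ for each node $k$ and each configuration $y$ of its parents $\pa(k)$. The sample size of this stage is the indicator of $x_{\pa(k)}=y$.
\end{example}

\begin{example}
Suppose that a nonexplosive jump process $\zeta$ makes transitions of type $s$ at rate $e^{\eta_s}g_s(\zeta_{t-})$, with $g_s$ known. Then the arms are Poisson processes, $S_s$ counts the transitions of type $s$, and $T_s=\int g_s(\zeta_t)\,dt$. A diffusion $d\zeta=\eta\, g(\zeta)\,dt+dB$ is a Brownian arm with $S=\int g(\zeta)\,d\zeta$ and $T=\int g(\zeta)^2dt$.
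\end{example}

\section{Branching experiments}
\label{sec: branching}

\begin{definition}
\label{def: counter}
A \emph{counter} for the arm $r$ is a conservation law $Z$, with coefficients not all zero and components $z_s$, such that
\begin{enumerate}
\item $Z(t)\ge0$ for all $t$, almost surely;
\item $z_s$ is nondecreasing for all $s\ne r$; and
\item either all components are integer-valued and the jumps of $z_r$ are at least $-1$, or time is continuous and $z_r$ has no negative jumps.
\end{enumerate}
A set $J\subset[m]$ is \emph{branching} if every $r\in J$ has a counter $Z_r$ supported on $J$. A union of branching sets is branching. We call the largest branching set the \emph{core} of the experiment.
\end{definition}

In discrete time the name can be taken literally. An observation from an arm $s\in J$ changes $Z=(Z_r)_{r\in J}$ by $\xi-e_s$, where $\xi\in\N^J$ is an affine function of the observation. By (W1), $\mu_\eta(Z_r)\cdot\E_\eta N=-Z_r(0)\le0$. Together with (2) and Lemma~\ref{lem: injective}, this gives $\mu_\eta(Z_r)_r<0$. So sampling $r$ lowers $Z_r$ with positive probability, and $r$ is sampled only when $Z_r\ge1$. The design therefore explores a multitype Galton--Watson forest with $Z_r(0)$ roots of type $r$. Each observation from $s$ replaces one pending individual of type $s$ by its offspring $\xi$, and the experiment cannot end while anyone is pending.

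In continuous time, the components of the counters are the L\'evy fields that code multitype branching processes in the Lamperti representation \cite{CM20}. The two alternatives in (3) correspond to types with a discrete and a continuous population.

\begin{remark}
\label{rem: existence}
Every subcritical system of this kind occurs. Take components as in (2) and (3) for each $r\in[m]$, and initial values $b\ge0$ that are integral for the integer-valued counters. Let $M_{rs}=-\mu_\eta(Z_r)_s$, and assume that $M^{-1}\ge0$ and $M^{-1}b>0$. Run the arms in cyclic order, each until its counter vanishes. No counter becomes negative, so Wald's identity gives $\E_\eta T(t)\le M^{-1}b$. The rounds thus take a finite total time, at which all counters vanish by quasi-left-continuity. Compare the first-passage constructions in \cite{CL16,CM20}.
\end{remark}

\begin{example}
For one Bernoulli arm, one outcome has no offspring and the other has some number $k$ of them. The expected sample size is finite for all success probabilities only if $k\le1$. These are the plans of DeGroot.

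For two Brownian arms with drifts $\eta_1,\eta_2>0$, take $Z_1=b_1-S_1+c_1T_2$ and $Z_2=b_2-S_2+c_2T_1$, with positive constants such that $c_1c_2<\eta_1\eta_2$. Each arm is run up to a boundary that rises while the other arm is observed.
\end{example}

We can now state the main result.

\begin{theorem}
\label{thm: main}
Let $J^*$ be the core of an adaptive experiment. A statistic is efficient if and only if it is almost surely an affine function of $(S_s(\tau),N_s)_{s\in J^*}$. Moreover, the following are equivalent:
\begin{enumerate}
\item $J^*=[m]$,
\item the experiment is a linear exponential family, and
\item there is one parameter value at which $N_1,\ldots,N_m$ are all efficient.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm: main}}
We use three lemmas. The first shows that a branching set carries as many conservation laws as Lemma~\ref{lem: injective} allows.

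\begin{lemma}
\label{lem: invertible}
If $J$ is branching, then $\mu_\eta(\CC_J)=\R^J$ for every $\eta\in H$.
\end{lemma}

\begin{proof}
Let $M_{rs}=-\mu_\eta(Z_r)_s$ for $r,s\in J$. The off-diagonal entries of $M$ are nonpositive, so $M=\sigma\,\mathrm{Id}-B$ with $\sigma>0$ and $B\ge0$. By (W1), the positive vector $\bar n=\E_\eta N_J$ satisfies $M\bar n=Z(0)\ge0$. Hence the spectral radius of $B$ is at most $\sigma$.

Suppose that $M$ is singular. Then the spectral radius equals $\sigma$, and the Perron--Frobenius theorem gives a vector $c\ge0$ with nonempty support $J_0$ and $c^\top M=0$. In particular, $M_{rs}=0$ for $r\in J_0$ and $s\notin J_0$. By Lemma~\ref{lem: injective}, $\sum_r c_rZ_r=0$. As counters are nonnegative, the paths of $Z_r$ vanish for $r\in J_0$. For such $r$, the process $\sum_sM_{rs}T_s$ is a martingale by (W1). It is predictable and of finite variation, so it vanishes.

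The rows of $M$ are nonzero by Lemma~\ref{lem: injective}. Thus every clock indexed by $J_0$ is a nonnegative combination of the other clocks indexed by $J_0$. These clocks generate a pointed cone, and any extreme ray of this cone must then contain two of them. This is impossible, since no two clocks are proportional.
\end{proof}

The next two lemmas prove the converse. Fix $\eta$ and a nonempty $J$ with
\begin{equation}
\label{eqn: onto}
\mu_\eta(\CC_J)=\R^J .
\end{equation}
Until the end of Lemma~\ref{lem: counters}, vectors are indexed by $J$ and expectations are taken under $\PP_\eta$. Let $W_r\in\CC_J$ have rate $-e_r$, put $W=(W_r)_{r\in J}$, and let $R(t)=N-T(t)$ be the vector of remaining sample sizes. By (W1), $W+T$ is a uniformly integrable martingale with terminal value $N$. Therefore
\[
W(t)=\E[R(t)\mid\FF_t]\ge0 .
\]
Let $w_s$ be the $\R^J$-valued $s$-component of $W$, and set
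\[
\kappa_s(u)=\log\E\,e^{-u\cdot w_s(1)},\qquad
K=\{u\in\R^J: u\cdot W(t)\ge0\text{ for all $t$, almost surely}\}.
\]
The set $K$ is a closed convex cone. The map $\kappa=(\kappa_s)_{s\in J}$ is analytic near $0$, with $\kappa(0)=0$ and $\nabla\kappa_s(0)=e_s$.

\begin{lemma}
\label{lem: balance}
The map $\kappa$ is finite and analytic on a neighbourhood of $K$. For each $\beta\in(0,\infty)^J$ there is $u(\beta)\in K$ such that $\kappa(u(\beta))=\beta$ and, for all rational times $t$,
\begin{equation}
\label{eqn: balance}
\E\big[e^{-\beta\cdot R(t)}\mid\FF_t\big]=e^{-u(\beta)\cdot W(t)}\quad\text{almost surely.}
\end{equation}
\end{lemma}

For a staged tree, \eqref{eqn: balance} says that a generating function of the remaining subtree changes along each edge by a factor depending only on the label. This is the balanced condition; see \eqref{eqn: ratio} below.

\begin{proof}
Let $u\in K$ and $s\in J$. In discrete time, the event $\{t\le\tau,\ A_t=s,\ u\cdot W(t-1)\le x\}$ has positive probability for some $t$ and $x$. Hence $u\cdot w_s(1)\ge-x$ almost surely. In continuous time, $\E\int1\{u\cdot W(t-)\le x\}\,dT_s>0$ for some $x>0$. At the times counted by this integral, $u\cdot W$ has no jump below $-x$. By the formula for the compensator, $u\cdot w_s$ has no jump below $-x$ either. In both cases $\kappa_s(2u)<\infty$; for L\'evy processes see \cite[Theorem 25.17]{Sa99}. The domain of $\kappa_s$ is convex and contains a neighbourhood of $0$, so $u$ is in its interior. This proves the first claim.

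Let $V$ be the smallest subspace that almost surely contains $W(t)$ for all $t$, and let $c\in V^\perp$. Then $c\cdot T$ has the same paths as $c\cdot(W+T)$. It is thus a predictable martingale of finite variation, and it vanishes. So $c\cdot(W+T)$ is a conservation law of rate zero. Lemma~\ref{lem: injective} gives $c\cdot w_s(1)=-c_s$, and consequently
\begin{equation}
\label{eqn: shift}
\kappa(u+c)=\kappa(u)+c\qquad\text{for }c\in V^\perp .
\end{equation}
In discrete time only one clock moves at each step, so $c=0$ and $V=\R^J$.

For small $\varepsilon>0$, the vector $\kappa(\varepsilon,\ldots,\varepsilon)$ is positive and the Jacobian of $\kappa$ at this point is invertible. Hence $\kappa$ has a positive analytic local inverse $u_0$ on a nonempty open set $O\subset(0,\infty)^J$. For $\beta\in O$, the local martingale $\exp(-u_0(\beta)\cdot W-\beta\cdot T)$ from (W2) is bounded by $1$, and its terminal value is $e^{-\beta\cdot N}$. This proves \eqref{eqn: balance} on $O$ with $u=u_0$.

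Let $\phi_{t,\omega}$ be minus the logarithm of the Laplace transform of a regular conditional law of $R(t)$ given $\FF_t$. It is real analytic on $(0,\infty)^J$. Using a countable dense subset of $O$ and continuity, we find an event $\Omega_0$ of probability one on which
\[
W(t,\omega)\in V\quad\text{and}\quad\phi_{t,\omega}(\beta)=u_0(\beta)\cdot W(t,\omega)
\]
for all rational $t$ and all $\beta\in O$. Choose a basis of $V$ of the form $W(t_i,\omega_i)$, with $t_i$ rational and $\omega_i\in\Omega_0$. Define an analytic map $\bar u:(0,\infty)^J\to V$ by $\bar u(\beta)\cdot W(t_i,\omega_i)=\phi_{t_i,\omega_i}(\beta)$. On $O$, it is the orthogonal projection of $u_0$ to $V$. By the identity theorem, $\phi_{t,\omega}(\beta)=\bar u(\beta)\cdot W(t,\omega)$ for all positive $\beta$, rational $t$ and $\omega\in\Omega_0$. Since $\phi_{t,\omega}\ge0$ and $W$ is right-continuous, $\bar u(\beta)\in K$.

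It follows that $\beta-\kappa(\bar u(\beta))$ is analytic on $(0,\infty)^J$. By \eqref{eqn: shift} it lies in $V^\perp$ for $\beta\in O$, and therefore for all $\beta$. The vector $u(\beta)=\bar u(\beta)+\beta-\kappa(\bar u(\beta))$ has the required properties.
\end{proof}

\begin{lemma}
\label{lem: counters}
If \eqref{eqn: onto} holds for one $\eta$, then $J$ is branching.
\end{lemma}

\begin{proof}
Fix $r\in J$. Let $\beta_n$ have $r$th coordinate $n$ and all other coordinates $1$, and put $u_n=u(\beta_n)$.

\smallskip
\emph{Discrete time.} Let $Z(t)\in\N$ be the least value in the support of the conditional law of $R_r(t)$ given $\FF_t$. By \eqref{eqn: balance}, $u_n\cdot W(t)/n\to Z(t)$ almost surely. Since $V=\R^J$, the vectors $u_n/n$ converge to some $\lambda$, and $Z=\lambda\cdot W\in\CC_J$. For $t\le\tau$ we have $R_r(t-1)=R_r(t)+1\{A_t=r\}$, and hence
\[
Z(t)\ge Z(t-1)-1\{A_t=r\}\quad\text{almost surely.}
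\]
Every arm is sampled with positive probability. So the components of $Z$ are integer-valued and satisfy (2) and (3) of Definition~\ref{def: counter}. Finally, $Z(t-1)\ge1$ when $A_t=r$, so $Z\ne0$. Thus $Z$ is a counter for $r$.

\smallskip
\emph{Continuous time.} Since $\kappa_r$ is continuous on $K$ and $\kappa_r(u_n)=n$, the norms $\rho_n=|u_n|$ tend to infinity. Pass to a subsequence along which $u_n/\rho_n\to\lambda\in K\setminus\{0\}$. Then $Z=\lambda\cdot W$ is a nonnegative conservation law supported on $J$, with rate $-\lambda\ne0$ and components $z_s=\lambda\cdot w_s$. For $s\ne r$ and $x>0$, convexity gives
\[
\kappa_s(x\lambda)=\lim_n\kappa_s(xu_n/\rho_n)\le\lim_n\,(x/\rho_n)\,\kappa_s(u_n)=0 .
\]
So $\E\,e^{-xz_s(1)}\le1$ for all $x>0$, and $z_s$ is nondecreasing. If $z_r$ has no negative jumps, then $Z$ is a counter.

Suppose that $z_r$ has negative jumps. Their sizes are bounded, by the first paragraph of the proof of Lemma~\ref{lem: balance}. Rescale $\lambda$ and $\rho_n$, keeping $u_n/\rho_n\to\lambda$, so that the support of the L\'evy measure of $z_r$ has infimum $-1$. We claim that $Z$ is integer-valued.

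Let $\Pi$ be the L\'evy measure of $w_r$. The L\'evy--Khintchine formula gives
\[
n=\kappa_r(u_n)\ge u_n\cdot e_r+\int\big(e^{-u_n\cdot y}-1+u_n\cdot y\big)\,\Pi(dy),
\]
and the integrand is nonnegative. For $0<\varepsilon<1/2$, there is a bounded set $B$ with $0<\Pi(B)<\infty$ on which $\lambda\cdot y<-1+\varepsilon$. Restricting the integral to $B$ shows that $n\ge\Pi(B)e^{(1-2\varepsilon)\rho_n}-O(\rho_n)$ for large $n$. Hence
\begin{equation}
\label{eqn: growth}
\liminf_n\frac{\log n}{\rho_n}\ge1 .
\end{equation}

If the claim fails, right-continuity gives a rational $t$, an integer $q\ge1$ and a $\delta>0$ such that $G=\{q-1+\delta\le Z(t)<q\}$ has positive probability. Put $\varepsilon=\delta/(2q)$. Consider the contribution of arm $r$ to $Z(\tau)-Z(t)$. Let $Q$ be the number of its jumps below $-\varepsilon$, and let $D$ be what remains of it when these jumps are deleted. Each deleted jump is at least $-1$, the other arms cannot lower $Z$, and $Z(\tau)=0$. So $D-Q\le-Z(t)$, and on $G$ we have
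\[
Q\ge q\qquad\text{or}\qquad D\le-\delta .
\]

Let $\pi\in(0,\infty)$ be the rate of the jumps of $z_r$ below $-\varepsilon$. A nonnegative local martingale is a supermartingale, so (W2) gives $\E[(1+n/\pi)^Qe^{-nR_r(t)}\mid\FF_t]\le1$. Therefore
\[
\E\big[e^{-nR_r(t)}1\{Q\ge q\}\mid\FF_t\big]\le(\pi/n)^q .
\]
Let $z'$ be $z_r$ with those jumps deleted. It has finite variance and no jump below $-\varepsilon$, so $\log\E\,e^{-\gamma z'(1)}=O(\gamma^2e^{\gamma\varepsilon})$ as $\gamma\to\infty$. For $\gamma=(\log n)/(2\varepsilon)$ and large $n$, this exponent is at most $n$. Then (W2) gives $\E[e^{-\gamma D-nR_r(t)}\mid\FF_t]\le1$, and therefore
\[
\E\big[e^{-nR_r(t)}1\{D\le-\delta\}\mid\FF_t\big]\le e^{-\gamma\delta}=n^{-q}.
\]
By \eqref{eqn: balance}, the two bounds imply that $e^{-u_n\cdot W(t)}\le(1+\pi^q)n^{-q}$ almost surely on $G$. Take logarithms, divide by $\rho_n$ and use \eqref{eqn: growth}. We obtain $Z(t)\ge q$ on $G$, a contradiction. The claim follows.

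Since $Z$ is integer-valued, it has integer jumps and no continuous martingale part. Every clock runs with positive probability, so each $z_s$ is an integer-valued compound Poisson process plus a drift $\ell_st$. The process $\sum_s\ell_sT_s$ is continuous and integer-valued, so it vanishes. Subtracting it from $Z$ leaves the paths unchanged and makes all components integer-valued. The result is a counter for $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Let $f=Y(\tau)$ with $Y$ supported on $J^*$. By Lemma~\ref{lem: invertible}, for each $\eta$ there is a conservation law with the same rate as $Y$. Subtracting it from $Y$ shows that $f$ is efficient.

Conversely, let $f$ be efficient, and write $f=Y^\eta(\tau)$ with $\mu_\eta(Y^\eta)=0$. Fix $\eta^0\in H$. Then $Y^\eta-Y^{\eta^0}$ is an element of $\CC$ whose image under $\mu_\eta$ is $-\mu_\eta(Y^{\eta^0})$. This is a linear system whose matrix is injective by Lemma~\ref{lem: injective} and whose data are analytic in $\eta$. So the coefficients $b(\eta)$, $a_s(\eta)$, $c_s(\eta)$ of $Y^\eta$ are analytic.

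Let $J$ be the set of arms for which $a_s$ is not identically zero. Since $c_s=-a_s\cdot\nabla\psi_s$, every $Y^\eta$ is supported on $J$. As $H$ is connected, we can choose $\eta$ with $a_s(\eta)\ne0$ for all $s\in J$. For $s\in J$, let $\partial$ be the derivative at this point in the variable $\eta_s$ and the direction $a_s(\eta)$. Differences of the processes $Y^\eta$ lie in $\CC_J$, so $\partial Y^\eta\in\CC_J$. Differentiating $\mu_\eta(Y^\eta)=0$ gives
\[
\mu_\eta(\partial Y^\eta)=-\big(a_s(\eta)^\top\nabla^2\psi_s(\eta_s)\,a_s(\eta)\big)\,e_s ,
\]
which is a nonzero multiple of $e_s$. Thus \eqref{eqn: onto} holds, and $J\subset J^*$ by Lemma~\ref{lem: counters}. This proves the first assertion.

For the second, note that $N_s$ is efficient at $\eta$ if and only if $e_s\in\mu_\eta(\CC)$. By Lemma~\ref{lem: injective}, both (2) and (3) are therefore equivalent to $\dim\CC=m$. So is (1), by Lemmas~\ref{lem: invertible} and~\ref{lem: counters}.
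\end{proof}

\section{Consequences for staged trees and DAG models}
\label{sec: consequences}

We begin with a consequence for finite staged trees that applies equally to every bandit algorithm with a fixed horizon.

\begin{corollary}
\label{cor: bounded}
A discrete-time experiment with bounded $\tau$ has a nonconstant efficient statistic if and only if some arm has a deterministic sample size.
\end{corollary}

\begin{proof}
If $N_s$ is deterministic, then the coordinates of $S_s(\tau)$ are efficient. Conversely, suppose that the core is nonempty. For arms $s,r$ in the core, draw an arrow $s\to r$ if an individual of type $s$ has a child of type $r$ with positive probability. A directed cycle would allow arbitrarily long lines of descent, and $\tau$ would be unbounded. So some $r$ has no incoming arrow, and $N_r=Z_r(0)$.
\end{proof}

Now let $\TT$ be a staged tree as in Section~\ref{subsec: trees}. Here Theorem~\ref{thm: main} also determines when a sample mean is uniformly minimum variance unbiased (UMVU). Samples of size two already decide the question. The proof uses the quadratic model invariants of \cite{DG20} as unbiased estimators of zero.

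\begin{proposition}
\label{prop: umvu}
Let $f$ be a function on the leaves of $\TT$ with finite variance, and fix $n\ge2$. The mean of $f$ over $n$ independent runs is UMVU if and only if $f$ is an affine function of the label counts of the core.
\end{proposition}

\begin{proof}
Fix the parameters outside the core. By Lemma~\ref{lem: invertible}, the resulting submodel is a linear exponential family, in which the label counts of the core, summed over the runs, are complete and sufficient. By the Lehmann--Scheff\'e theorem, their affine functions are UMVU in each such submodel, and hence in the whole model.

Conversely, let $v,w$ be in stage $s$ and let $i\in\LL_s$. Write $1_v$ and $1'_v$ for the indicators that the first and the second run visit $v$. The bounded statistic
\[
\Delta=1_{v_i}1'_w-1_v1'_{w_i}
\]
has mean zero for all parameters, so it is uncorrelated with every UMVU estimator. With $g(v)=\E[f\mid 1_v=1]$, its covariance with the sum of $f$ over the runs is
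\[
\alpha_i\,\E1_v\,\E1_w\,\big(g(v_i)+g(w)-g(v)-g(w_i)\big).
\]
Hence the increments of $g$ depend only on the labels, and $g$ is a linear process. It is a martingale, so its rate is zero. Thus $f$ is efficient, and Theorem~\ref{thm: main} applies.
\end{proof}

Take an indeterminate $x_i$ for each label. The \emph{interpolating series} $\ts(v)$ is the sum, over all paths from $v$ to a leaf, of the product of the indeterminates along the path. Following \cite{DG20,DS23}, call $\TT$ \emph{balanced} if $\ts(v_i)\ts(w_j)=\ts(w_i)\ts(v_j)$ for all $v,w$ in a common stage $s$ and all $i,j\in\LL_s$. Since $\ts(v)=\sum_jx_j\ts(v_j)\neq0$, this is equivalent to
\begin{equation}
\label{eqn: ratio}
\ts(v_i)\,\ts(w)=\ts(w_i)\,\ts(v)\qquad\text{for all such }v,w,i .
\end{equation}
For finite $\TT$, choose a \emph{downward} label in each stage, and let $\nu(v)$ be the monomial of the path from $v$ that uses only downward labels. G\"orgen, Leonelli and Marigliano call $\TT$ \emph{regular} if $\nu(v_i)\nu(w_j)=\nu(w_i)\nu(v_j)$ for all $v,w,i$ as above, with $j$ the downward label. They showed that balanced trees are regular and conjectured the converse \cite[Proposition 3 and Conjecture 1]{GLM22}.

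\begin{corollary}
\label{cor: trees}
For a finite or infinite staged tree $\TT$, the following are equivalent:
\begin{enumerate}
\item $\TT$ is balanced,
\item every stage is in the core, so $\TT$ explores a multitype Galton--Watson forest,
\item the model is a linear exponential family, and
\item the mean of each label count over two independent runs is UMVU.
\end{enumerate}
If $\TT$ is finite, these conditions hold if and only if $\TT$ is regular.
\end{corollary}

\begin{proof}
The equivalence of (2), (3) and (4) follows from Theorem~\ref{thm: main} and Proposition~\ref{prop: umvu}.

$(1)\Rightarrow(2)$: Let $Z_r(v)$ be the least degree in the labels $\LL_r$ of a monomial of $\ts(v)$. Least degrees add under multiplication, so $Z_r$ is a linear process by \eqref{eqn: ratio}. It is the least number of visits to stage $r$ on a path from $v$ to a leaf. It is therefore zero at the leaves and positive on stage $r$. It can decrease only along an edge leaving stage $r$, and then by at most one. So it is a counter.

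$(2)\Rightarrow(1)$: Let $\xi(i)\in\N^m$ be the offspring of the label $i$. The equations
\begin{equation}
\label{eqn: messages}
F_s=\sum_{i\in\LL_s}x_i\prod_rF_r^{\xi(i)_r},\qquad s\in[m],
\end{equation}
determine formal power series $F_s$ degree by degree. The series $\prod_sF_s^{Z_s(v)}$ equal $1$ at the leaves and satisfy the recursion $\ts(v)=\sum_ix_i\ts(v_i)$. Induction on the degree gives $\ts(v)=\prod_sF_s^{Z_s(v)}$, and \eqref{eqn: ratio} follows.

Let $\TT$ be finite. Setting the non-downward labels to zero turns $\ts(v)$ into $\nu(v)$, so a balanced tree is regular. If $\TT$ is regular, then $\nu(v_i)/\nu(v)$ depends only on $i$. So the exponent in $\nu(v)$ of the downward label of stage $r$ is a conservation law. Its increment along the downward label of stage $s$ is $-1$ if $s=r$ and $0$ otherwise. These $m$ laws are linearly independent, which gives (3).
\end{proof}

\begin{remark}
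Equations~\eqref{eqn: messages} play the role of the clique-tree messages asked about in \cite[Section 5]{DS23}. For a balanced tree of finite depth $p$, they can be solved in one pass, because the offspring relation is acyclic. Set $x_i=0$ for the labels that contradict some given evidence, and $x_i=\alpha_i$ otherwise. Then the value of $\ts$ at the root is the probability of the evidence. Given the offspring vectors, this takes $O(p|\LL|)$ operations. The computation itself is the inside algorithm for context-free grammars; compare \cite{MCP08}.
\end{remark}

Finally, we compute the core of a DAG model. Recall that a DAG is \emph{perfect} if the parents of each node are pairwise adjacent. Write $\fa(k)=\{k\}\cup\pa(k)$.

\begin{corollary}
\label{cor: dag}
Let $\GG$ be as in Example~\ref{ex: dag}, and let $P$ be the set of nodes $k$ such that $k$ and its ancestors induce a perfect DAG. The core of $\TT_\GG$ consists of the stages $(k,y)$ with $k\in P$. Hence the efficient statistics, and also those with a UMVU sample mean for a given $n\ge2$, are the functions
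\[
f(x)=\sum_{k\in P}f_k(x_{\fa(k)}).
\]
In particular, $\TT_\GG$ is balanced if and only if $\GG$ is perfect, as proved in \cite{DS23}.
\end{corollary}

\begin{proof}
Let $k\in P$. If $k$ has no parents, its stage has a counter that starts at $1$. Otherwise its last parent $l$ lies in $P$, and $\pa(k)\subset\fa(l)$. We get a counter for $(k,y)$ by adding $1\{x_{\pa(k)}=y\}$ when $x_l$ is observed and subtracting $1$ when $(k,y)$ is sampled. So the stages of $P$ form a branching set.

Conversely, let $(k,y)$ be in the core, with a counter $Z$ supported on the core. We show that $k\in P$ by induction on $k$, and may assume that $\pa(k)\ne\emptyset$. The counter can decrease only when $(k,y)$ is sampled, and then by at most one. It is positive just before such a step, and it ends at zero. Hence
\[
1\{x_{\pa(k)}=y\}=Z(k-1)=Z(0)+\sum_{l<k}h_l(x_{\fa(l)}),
\]
where $h_l=0$ unless some stage of $l$ is in the core. By induction, $h_l=0$ unless $l\in P$. A suitable mixed difference in all the variables of $\pa(k)$ does not annihilate the left side. So $\pa(k)\subset\fa(l)$ for some $l\in P$. Then the parents of $k$ are pairwise adjacent, and every ancestor of $k$ is $l$ or an ancestor of $l$. Thus $k\in P$. The remaining claims follow from Theorem~\ref{thm: main}, Proposition~\ref{prop: umvu} and Corollary~\ref{cor: trees}.
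\end{proof}

\section{Future Directions in Statistics}

Theorem~\ref{thm: main} assumes that there are finitely many arms and that their parameters vary independently. It would be interesting to classify the efficient statistics when a continuum of arms shares one parameter, as in adaptive linear regression. The remaining information then lies in a cone of positive semidefinite matrices, and one may ask whether any cone that is not polyhedral can replace the orthant of counters.

A second question is asymptotic. Some response-adaptive designs attain the Cram\'er--Rao bound for their sample sizes to first order \cite{HRZ06}, whereas only branching designs attain it exactly. How small can the excess variance be for a prescribed allocation target? An answer would measure how far an experiment is from being decomposable.

\end{document}
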